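# Overlap graphs of strings: a covering theorem for readability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The readability $r(G)$ of a bipartite graph $G$ is the least length of strings, over an unrestricted alphabet, whose suffix–prefix overlaps are exactly the edges of $G$. We define a covering number that makes no reference to strings, and prove that on graphs with $n$ nodes it determines $\log(r(G)+1)$ within a factor $O(\log n\,\log^*n)$. No parameter that is subadditive under unions achieves a factor $o(\log n)$. It follows that the logarithm of the readability equals the equivalence covering number up to factors polylogarithmic in $n$. We also obtain a short encoding of all overlaps in a collection of strings, and show that the largest readability for maximum degree $\Delta$ is $\Theta(2^\Delta)$. Finally, we show that the Hadamard graphs, conjectured to have exponential readability, have readability $2^{\Theta(\sqrt n)}$.

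**Key words:** *Overlap Graphs, Readability, Equivalence Covering, Combinatorics on Words, Fragment Assembly.*

## 1 Introduction

Let $s$ and $t$ be strings. An *overlap* of $s$ with $t$ is a nonempty suffix of $s$ that is also a prefix of $t$. For example, the overlaps of GTACA with ACAGG are A and ACA.

Let $G=(U,V,E)$ be a bipartite graph with $n=|U|+|V|\ge2$ nodes. A *labelling* of $G$ assigns a possibly empty string $s_z$ to each node $z$, so that for $u\in U$ and $v\in V$,
$$uv\in E\quad\text{if and only if}\quad s_u\text{ has an overlap with }s_v .$$
The *length* of a labelling is that of its longest string. The *readability* $r(G)$ is the least length of a labelling, with no restriction on the alphabet. Logarithms are in base 2, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most 1.

Readability measures how much structure is left in the graphs used for DNA fragment assembly when the fragments have bounded length. The bipartite setting loses little. If $G$ arises from a directed graph by splitting every node into a tail and a head, the readability of the directed graph lies between $r(G)$ and $2r(G)+1$ [CMMR16]. Graphs defined by overlaps of length at least $k$ are also included: replace each string by the sequence of its substrings of length $k$, read as single characters.

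Ferreira, de Souza and Wakabayashi [FSW02] labelled certain directed graphs of maximum degree 3, one matching at a time, to prove that the Minimum $k$-Contig Problem is $\mathcal{NP}$-hard. Braga and Meidanis [BM02] labelled arbitrary graphs, with a construction that gives $r(G)\le2^\Delta-1$ for maximum degree $\Delta$.

Chikhi, Medvedev, Milanič and Raskhodnikova [CMMR16] introduced readability with the aim of describing it in purely graph theoretical terms. They did so exactly for trees, and within a factor 2 for graphs without 4-cycles. For general graphs they found a parameter $h$ with $h\le r(G)\le2^h-1$, which places $\log r(G)$ only between $\log h$ and $h$. They also proved a linear lower bound for the Hadamard graphs and conjectured an exponential one. Graphs of small readability are studied in [C+20].

In this paper we treat general graphs. We define in Section 2 the number $\mathrm{tf}(G)$ of *two-forest graphs* needed to cover $G$. Our main result (Theorem 4.5) is that, for an absolute constant $c$,
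$$\frac{\mathrm{tf}(G)}{c\,\log^*n}\ \le\ \log\bigl(r(G)+1\bigr)\ \le\ \mathrm{tf}(G)\,\log(n+1).$$
Apart from the factor $\log^*n$, the ratio between the two bounds has the smallest order that any covering number can achieve (Proposition 4.7). Section 5 contains the encoding of overlaps and the estimates for bounded degree and for Hadamard graphs.

The proof of the left inequality uses known tools from string algorithms. Positions are selected consistently by the method of Cole and Vishkin [CV86], which was applied to strings in [MSU97]. Periodic regions are treated separately, as in the synchronizing sets of Kempa and Kociumaka [KK19]. Comparing the two sides of a selected position in two trees is a device from algorithms for the longest common substring (see [CKPR21]).

**Example 1.1:** Label the three nodes of $U$, and also the three nodes of $V$, with CA, GC and AG. The overlaps of length 1 form a perfect matching, and those of length 2 form another. Together they give a cycle on six nodes. Its readability is 2, because labels of length 1 only produce disjoint unions of complete bipartite graphs.

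## 2 A model using forests

All graphs in a union or an intersection are taken on the same sets $U$ and $V$. Forests are rooted, and each vertex of a forest counts as its own ancestor and descendant.

A partition of $U\cup V$ defines an *equivalence graph*, in which $u\in U$ and $v\in V$ are adjacent when they lie in the same class. The *equivalence covering number* $\mathrm{eq}(G)$ is the least number of equivalence graphs whose union is $G$. This is the bipartite form of a classical parameter [A86]. The matrices of equivalence graphs are the blocky matrices of communication complexity [HHH23].

Now take two forests $F_1,F_2$, and maps $\varphi_i$ from $U\cup V$ to the vertices of $F_i$. Join $u\in U$ to $v\in V$ when
$$\varphi_1(v)\text{ is an ancestor of }\varphi_1(u)\quad\text{and}\quad\varphi_2(u)\text{ is an ancestor of }\varphi_2(v).\qquad(*)$$
We call the result a *two-forest graph*. We denote by $\mathrm{tf}(G)$ the least number of two-forest graphs whose union is $G$. Both covering numbers are 0 if $G$ has no edges.

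**Example 2.1:** Let $R_m$ be the graph in which $U$ and $V$ are copies of $\{1,\dots,m\}^2$, and two pairs are adjacent when they agree in some coordinate. Each coordinate defines an equivalence graph, so $\mathrm{eq}(R_m)\le2$.

**Lemma 2.2** *For every bipartite graph $G$ with $n$ nodes,*
$$\mathrm{tf}(G)\le\mathrm{eq}(G)\le(1+\log n)^2\,\mathrm{tf}(G).$$

**Proof.** An equivalence graph is a two-forest graph: in both forests, take one isolated vertex for each class. This gives the first inequality.

For the second, consider the graph defined only by the condition that $\varphi_2(u)$ is an ancestor of $\varphi_2(v)$. After restricting the ancestor relation to the image of $\varphi_2$, we may assume that $F_2$ has at most $n$ vertices.

In each tree choose a vertex $x$ whose deletion leaves components of at most half the size. Form a class from the nodes of $U$ mapped to ancestors of $x$ and the nodes of $V$ mapped to descendants of $x$, both within this tree. With all other nodes as singletons, these classes define an equivalence subgraph. Delete the chosen vertices and repeat on the remaining forest.

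The process ends after at most $1+\log n$ rounds. An edge $uv$ is covered in the first round that deletes a vertex of the path from $\varphi_2(u)$ to $\varphi_2(v)$.

The same argument applies to the condition on $F_1$. Since the intersection of two equivalence graphs is an equivalence graph, every two-forest graph is a union of at most $(1+\log n)^2$ equivalence graphs. □

## 3 From covers to strings

We first show that a two-forest graph can be added to any labelled graph.

**Lemma 3.1** *Let $G$ be a bipartite graph and $H$ a two-forest graph on the same $n$ nodes. Then*
$$r(G\cup H)+1\le(n+1)\bigl(r(G)+1\bigr).$$

**Proof.** Take a labelling $(s_z)$ of $G$ of length $r(G)$, and a new character $\#_z$ for each node $z$. The *piece* of $v\in V$ is $s_v\#_v$, and the *piece* of $u\in U$ is $\#_us_u$. The new labels are built in three steps.

- Step 1

For each vertex $x$ of $F_1$, concatenate in a fixed order the pieces of the nodes $v\in V$ with $\varphi_1(v)=x$. Let $L(x)$ be the concatenation of these strings along the path from $x$ up to its root.

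- Step 2

For each vertex $y$ of $F_2$, concatenate in a fixed order the pieces of the nodes $u\in U$ with $\varphi_2(u)=y$. Let $R(y)$ be the concatenation of these strings along the path from the root down to $y$.

- Step 3

For each node $z$, form the string $L(\varphi_1(z))\,R(\varphi_2(z))$, which contains the piece of $z$. If $z\in U$, delete everything after this piece. If $z\in V$, delete everything before it. Call the result $s'_z$.

No piece is used twice in a label, so $|s'_z|\le n(r(G)+1)$. It remains to check that we have a labelling of $G\cup H$.

Let $u\in U$ and $v\in V$. The string $s'_u$ ends with $\#_us_u$, and $s'_v$ begins with $s_v\#_v$. Hence their overlaps without new characters are exactly the overlaps of $s_u$ with $s_v$.

An overlap with a new character must contain both $\#_u$ and $\#_v$. The occurrence of $\#_v$ in $s'_u$ gives the first condition in $(*)$, and the occurrence of $\#_u$ in $s'_v$ gives the second.

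Conversely, suppose that $(*)$ holds. Then $L(\varphi_1(v))$ is a suffix of $L(\varphi_1(u))$, and $R(\varphi_2(u))$ is a prefix of $R(\varphi_2(v))$. So the part of $L(\varphi_1(v))R(\varphi_2(u))$ that begins with the piece of $v$ and ends with the piece of $u$ is an overlap. □

The factor $n+1$ can be reduced when consecutive graphs in a cover resemble each other. Let $P_1,\dots,P_t$ be partitions of $U\cup V$, and let $P_0$ be the partition with a single class. For a class $B$ of $P_i$, add the number of classes of $P_{i-1}$ that meet $B\cap U$ to the number that meet $B\cap V$. The *fan-in* $f_i$ is the maximum of this sum over the classes of $P_i$.

**Lemma 3.2** *If $G$ is the union of the equivalence graphs of $P_1,\dots,P_t$, then $r(G)+1\le f_1f_2\cdots f_t$.*

**Proof.** For $i=0,\dots,t$ we construct a labelling of the union of the first $i$ graphs, together with a string $w_B$ for each class $B$ of $P_i$, such that:

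(1) $|w_B|+1\le f_1\cdots f_i$;

(2) the labels in $B\cap U$ are prefixes of $w_B$, and the labels in $B\cap V$ are suffixes of $w_B$.

For $i=0$ all strings are empty. Let $i\ge1$ and $B\in P_i$. Let $C_1,\dots,C_q$ be the classes of $P_{i-1}$ meeting $B\cap V$, and $D_1,\dots,D_p$ those meeting $B\cap U$. Put
$$w_B=w_{C_1}\#\cdots\#\,w_{C_q}\#\,w_{D_1}\#\cdots\#\,w_{D_p},$$
where the separator $\#$ between consecutive terms is a new character reserved for $B$. Then (1) holds.

The old label of $u\in B\cap U\cap D_j$ is a prefix of the displayed term $w_{D_j}$. Extend it to the left as far as the beginning of $w_B$. The old label of $v\in B\cap V\cap C_j$ is a suffix of the displayed term $w_{C_j}$. Extend it to the right as far as the end of $w_B$. Then (2) holds.

If a label grows, the added character next to the old label is a separator. Thus the overlaps without new separators are exactly the old ones. An overlap containing the separator of $B$ forces both nodes to lie in $B$. Finally, if $u\in U$ and $v\in V$ both lie in $B$, their labels occupy parts of $w_B$ that share the separator between $w_{C_q}$ and $w_{D_1}$. The common part is an overlap. □

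For matchings the fan-in is at most 2, and the construction is the doubling procedure of [BM02]. A bipartite graph of maximum degree $\Delta$ is a union of $\Delta$ matchings, so
$$r(G)\le2^\Delta-1<2^n.\qquad(+)$$

**Example:** In $R_3$, partition the nodes first by the first coordinate and then by the second. The class with second coordinate $b$ receives the string $1\#_b2\#_b3\#_b1\#_b2\#_b3$. The node $(2,b)$ is labelled $1\#_b2\#_b3\#_b1\#_b2$ in $U$, and $2\#_b3\#_b1\#_b2\#_b3$ in $V$.

## 4 From strings to covers

We sort overlaps by length. For a power of two $\tau$, an overlap $w$ has *scale* $\tau$ if
$$3\tau-2\le|w|<6\tau-2.$$
Every overlap has exactly one scale. Strings of length at most $r$, where $r\ge1$, give rise to at most $\log(r+1)$ scales. In the next four lemmas $\tau$ is fixed.

The *window* at position $i$ of a string is the substring of length $\tau$ starting at $i$, if it exists. A window is *periodic* if it has a period at most $\tau/3$. Position $i$ is a *break* if the windows at $i$ and $i+1$ both exist and exactly one of them is periodic.

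**Lemma 4.1** *In any string the following hold.*

(a) *If two periodic windows start at distance at most $\tau/3$, they have the same least period, and their union has this period.*

(b) *Nonperiodic windows at different positions, at distance at most $\tau/3$, are different strings.*

(c) *At most 30 of the first $5\tau$ positions are breaks.*

**Proof.** (a) Let $p$ and $p'$ be the least periods. The common part has length at least $2\tau/3\ge p+p'$. By the theorem of Fine and Wilf [FW65], a string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. The common part contains a full period of each window, so both windows have period $\gcd(p,p')$. Hence $p=p'$, and the union has period $p$.

(b) Equal windows at distance $d\le\tau/3$ would have period $d$.

(c) There are two kinds of break, according to which of the two windows is periodic. By (a), two breaks of the same kind are more than $\tau/3$ apart. So there are at most 15 of each kind. □

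We use the following form of the result of Cole and Vishkin [CV86]. For each $M\ge2$ there are a positive integer $T=O(\log^*M)$ and a rule that selects a maximal independent set in any finite directed path properly coloured with $M$ colours. The decision at a vertex depends only on the coloured subpath within distance $T$ of it.

**Lemma 4.2** *Consider a collection of strings with at most $M$ distinct windows, where $M\ge2$. Starting positions of windows can be marked so that:*

(a) *each string has $O(\log^*M)$ marks among its first $5\tau$ positions;*

(b) *if a string $y$ of length $3\tau-2$ occurs in the collection and has no periodic window, then some window of $y$ starts at a marked position in every occurrence of $y$.*

**Proof.** Let $J$ be the largest nonnegative integer with $(T+2)2^{J+1}\le\tau$, or 0 if there is none. In each string we construct sets $S_0\supseteq\dots\supseteq S_J$, where the positions in $S_j$ are at least $2^j$ apart. The set $S_0$ consists of the positions of nonperiodic windows.

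Given $S_j$ with $j<J$, join consecutive elements whose distance is less than $2^{j+1}$. This produces disjoint paths, directed from left to right. Colour each position by its window. The colouring is proper by Lemma 4.1(b), since $2^{j+1}\le\tau/3$. Let $S_{j+1}$ be the set selected by the rule of Cole and Vishkin.

Two selected positions are at least $2^{j+1}$ apart: either they are consecutive in $S_j$ and were not joined, or another element of $S_j$ lies between them. By maximality, every element of $S_j$ is within distance $2^{j+1}$ of an element of $S_{j+1}$. Whether a position belongs to $S_{j+1}$ is determined by the elements of $S_j$ within distance $(T+1)2^{j+1}$ and by their windows.

Mark the positions in $S_J$. The choice of $J$ gives $2^J>\tau/(4(T+2))$, which proves (a).

For (b), put $\delta=2^{J+1}-2$. Summing over the rounds, we obtain two facts:

(1) every element of $S_0$ has a mark within distance $\delta$;

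(2) whether a position is marked is determined by the windows starting within distance $(T+1)\delta$ of it.

Note that $(T+2)\delta\le\tau-1$, also when $J=0$. The string $y$ has $2\tau-1$ windows. Fix one occurrence of $y$, and use (1) to find a mark within distance $\delta$ of its middle window. All the windows that determine this mark lie inside $y$. By (2), the corresponding position is marked in every occurrence. □

For the next two lemmas, fix a labelling $(s_z)$ of $G$ of length at most $r$, where $r\ge1$. Call an overlap of scale $\tau$ *periodic* if all its windows are periodic.

A *cut* of a string is a factorization $(x,y)$ of it with $y$ nonempty. The cut *at position* $i$ is the one in which $y$ starts at $i$. A cut $(x,y)$ of $s_u$ *matches* a cut $(x',y')$ of $s_v$ if $x'$ is a suffix of $x$ and $y$ is a prefix of $y'$. In this case $x'y$ is an overlap of $s_u$ with $s_v$, and we say that the two cuts *produce* it.

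**Lemma 4.3** *One can choose at most two cuts of each $s_u$, $u\in U$, and $O(\log^*(nr))$ cuts of each $s_v$, $v\in V$, so that every overlap of scale $\tau$ that is not periodic is produced by two chosen cuts.*

**Proof.** Apply Lemma 4.2 to the labels, with $M=nr$. For $v\in V$, cut $s_v$ at each break and each mark among its first $5\tau$ positions. Lemmas 4.1(c) and 4.2(a) bound the number of these cuts.

For $u\in U$, cut $s_u$ at its last break, if it has one. If $s_u$ has a suffix $y$ of length $3\tau-2$ with no periodic window, cut it also at the position of $y$ given by Lemma 4.2(b).

Let $w$ be an overlap of $s_u$ with $s_v$ that has scale $\tau$ and is not periodic. All its windows start among the first $5\tau$ positions of $s_v$. It suffices to find a position of $w$ at which both labels have been cut. There are two cases.

*Case 1. Some window of $w$ is periodic.*

Some other window is not periodic, so $w$ has a break. Since $w$ is a suffix of $s_u$, the last break of $s_u$ lies in $w$, together with its two windows. The same position of $w$ is therefore a break of $s_v$, and both labels are cut there.

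*Case 2. No window of $w$ is periodic.*

The suffix $y$ of $s_u$ of length $3\tau-2$ lies in $w$, and so it also occurs in $s_v$. The position of $y$ at which $s_u$ was cut is marked in this occurrence. Again both labels are cut there. □

We turn to periodic overlaps. Suppose that the last window of $s_u$ is periodic, with least period $p$. The *root* of $u$ is the class, under cyclic rotation, of any $p$ consecutive characters of this window. Let $a_u$ be the length of the longest suffix of $s_u$ with period $p$. For $v\in V$, define the root and the number $a_v$ in the same way, using the first window and prefixes.

For each root, fix a two-sided infinite repetition of it, indexed by the integers. A root is not a power of a shorter string. Hence a substring of length at least $p$ occurs in this repetition at a single residue modulo $p$. Let $e_u$ be the residue of the position just after the suffix of length $a_u$. Let $b_v$ be the residue of the first position of the prefix of length $a_v$.

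**Lemma 4.4** *If $u$ and $v$ have the same root, of length $p$, then every integer $k$ with*
$$1\le k\le\min(a_u,a_v),\qquad k\equiv e_u-b_v\pmod p$$
*is the length of an overlap of $s_u$ with $s_v$. In particular, $uv\in E$. Every periodic overlap of scale $\tau$ arises in this way.*

**Proof.** For such $k$, the last $k$ characters of $s_u$ and the first $k$ characters of $s_v$ start at the same residue of the repetition, so they are equal. Some such $k$ exists because $a_u,a_v\ge\tau\ge p$.

Let $w$ be a periodic overlap of scale $\tau$. By Lemma 4.1(a), all its windows have the same least period $p$, and $w$ has period $p$. Its last window is the last window of $s_u$, and its first window is the first window of $s_v$. Thus the roots agree and $|w|\le\min(a_u,a_v)$. Since $w$ occurs at a single residue, $e_u-|w|\equiv b_v\pmod p$. □

**Theorem 4.5** *There is an absolute constant $c$ such that every bipartite graph $G$ with $n\ge2$ nodes satisfies*
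$$\frac{\mathrm{tf}(G)}{c\,\log^*n}\ \le\ \log\bigl(r(G)+1\bigr)\ \le\ \mathrm{tf}(G)\,\log(n+1).$$

**Proof.** The right inequality follows by repeated use of Lemma 3.1, starting from the graph without edges, which has readability 0.

For the left inequality we may assume that $r=r(G)\ge1$. Take a labelling of length $r$. By $(+)$, we have $\log^*(nr)=O(\log^*n)$. As there are at most $\log(r+1)$ scales, it is enough to prove the following.

*Claim.* The edges that have an overlap of a given scale can be covered by $O(\log^*n)$ two-forest subgraphs of $G$.

> (Proof of the Claim) Partition the nodes by their roots, with the nodes that have no root as singletons. By Lemma 4.4, this defines an equivalence subgraph of $G$ containing every edge with a periodic overlap of the given scale.
>
> For the other edges, number the cuts that Lemma 4.3 provides at each node. Fix two indices $i,j$. Keep only the $i$-th cut at each node of $U$ and the $j$-th cut at each node of $V$.
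>
> Let the vertices of $F_1$ be the distinct left parts of these cuts. The parent of a string is its longest proper suffix among them, if there is one. Let the vertices of $F_2$ be the distinct right parts, with the longest proper prefix as parent. Map each node to the two parts of its cut. Map each node without such a cut to new isolated vertices of its own.
>
> Condition $(*)$ now says exactly that the cuts of $u$ and $v$ match. Matching cuts produce an overlap, so we obtain a two-forest subgraph of $G$. There are $O(\log^*n)$ pairs $i,j$, and by Lemma 4.3 their graphs cover all the remaining edges.

□

Together with Lemma 2.2, the theorem gives the following.

**Corollary 4.6** *For every bipartite graph $G$ with $n\ge2$ nodes,*
$$\frac{\mathrm{eq}(G)}{c\,(1+\log n)^2\log^*n}\ \le\ \log\bigl(r(G)+1\bigr)\ \le\ \mathrm{eq}(G)\,\log(n+1).$$
*In particular, a class of bipartite graphs has readability at most $2^{(\log n)^{O(1)}}$ if and only if it has equivalence covering number at most $(\log n)^{O(1)}$.*

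A nonnegative parameter $\psi$ is *subadditive* if $\psi(G_1\cup G_2)\le\psi(G_1)+\psi(G_2)$. The least number of members of a fixed class whose union is $G$ is always subadditive. The next result shows that no such parameter improves on Theorem 4.5 by more than a factor $O(\log^*n)$.

**Proposition 4.7** *Let $n=2m^2$ with $m\ge2$, and let $\psi$ be subadditive. Suppose that $\alpha,\beta>0$ satisfy $\alpha\,\psi(G)\le\log(r(G)+1)\le\beta\,\psi(G)$ for all bipartite graphs with $n$ nodes. Then $\beta/\alpha\ge\frac14\log(n/2)$.*

**Proof.** We use Lemma 4.1 of [CMMR16]. It states that $r(G)\ge d+1$ if $G$ is not a matching and, of any two nodes on the same side, one has at least $d$ neighbours that the other lacks. The graph $R_m$ has this property with $d=m-1$, so $r(R_m)\ge m$.

On the other hand, $R_m$ is the union of two graphs of readability 1. Therefore $\log m\le\beta\,\psi(R_m)\le2\beta/\alpha$. □

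**Remark.** Since $\mathrm{tf}(G)\le n$, the labelling obtained from Lemma 3.1 uses at most $n^2$ characters. Encode each of them by A, then a word over $\{\mathrm C,\mathrm G\}$ of a common length $O(\log n)$, then T. An overlap of encoded labels begins with A, so it consists of whole code words. Hence Theorem 4.5 and Corollary 4.6 also hold over the DNA alphabet, with $\log\log n+O(1)$ added to the upper bounds.

## 5 Applications

The first application uses the cuts of Section 4. The other two are independent of that section. They combine Lemma 3.2 with direct lower bounds, and have no loss depending on $n$ in the exponent.

### 5.1 Storing all overlaps

The representations of overlaps in [DR11] and [CR20] have size bounds that grow linearly with the length of the strings. The next result makes this dependence polylogarithmic.

**Theorem 5.1** *Consider a collection of $n\ge2$ strings of length at most $r$, where $r\ge1$. Each string can be given a record, depending on the collection, that consists of $O(\log(r+1)\log^*(nr))$ integers of $O(\log(nr))$ bits. A fixed procedure recovers the lengths of all overlaps of one string with another from their two records alone.*

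*If $r\le n^{O(1)}$ and the alphabet is unrestricted, the worst-case record size is optimal within a factor $O(\log^*n)$.*

**Proof.** Let $U$ and $V$ be two copies of the collection. For each scale, build $F_1$ and $F_2$ as in the proof of Theorem 4.5, this time from all cuts of that scale. Number each forest in preorder, so that the descendants of a vertex form an interval.

For each cut, store the lengths of its two parts and their two intervals. This information tells whether two cuts match and, if so, the length of the overlap they produce. For each node with a root, store an integer naming the root, its length $p$, and the pair $(a_u,e_u)$ or $(a_v,b_v)$. The record of a string collects these data for both its copies and all scales. By Lemmas 4.3 and 4.4, two records determine exactly the set of overlap lengths.

For the lower bound, put $m=\lfloor n/2\rfloor$ and $d=\lfloor\log(r+1)\rfloor$. By $(+)$, every union of $d$ perfect matchings between two sets of $m$ nodes has readability at most $r$. Such a graph arises from at most $d^{dm}$ sequences of matchings, because each node has at most $d$ neighbours. The number of these graphs is therefore at least
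$$\frac{(m!)^d}{d^{dm}}\ \ge\ \Bigl(\frac{m}{ed}\Bigr)^{dm}.$$
The records determine the graph. So for $r\le n^{O(1)}$ some record must have $\Omega(\log(r+1)\log n)$ bits. □

### 5.2 Graphs of bounded degree

Given a labelling, let the *weight* $\omega(uv)$ of an edge be the length of a shortest overlap of $s_u$ with $s_v$. The following observation is the $P_4$-rule of [CMMR16].

**Lemma 5.2** *Let $u'v$, $uv$ and $uv'$ be edges, and suppose that $uv$ has the largest of the three weights. If $\omega(u'v)+\omega(uv')>\omega(uv)$, then $u'v'$ is an edge.*

**Proof.** Let $w$ be the shortest overlap of $s_u$ with $s_v$. Its prefix of length $\omega(u'v)$ is a suffix of $s_{u'}$. Its suffix of length $\omega(uv')$ is a prefix of $s_{v'}$. These two parts of $w$ intersect, and their intersection is an overlap of $s_{u'}$ with $s_{v'}$. □

**Theorem 5.3** *For every $\Delta\ge2$, the largest readability of a bipartite graph of maximum degree $\Delta$ lies between $2^{\Delta-2}$ and $2^\Delta-1$. The lower bound holds for every $\Delta$-regular bipartite graph without 4-cycles.*

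**Proof.** The upper bound is $(+)$.

Let $G$ be $\Delta$-regular without 4-cycles, and take a labelling of length $r$. Give each node $z$ a value $x_z$, initially 1. Process the edges in nondecreasing order of weight. When $uv$ is processed, set $x_u$ and $x_v$ equal to $\omega(uv)$. No value ever decreases.

Suppose that both $u$ and $v$ already have processed edges, and let $uv'$ and $u'v$ be the latest ones. Then $u'v'$ is not an edge, so Lemma 5.2 gives $\omega(uv)\ge x_u+x_v$. Hence $\omega(uv)^2\ge4x_ux_v$, and the product of all values is multiplied by at least 4.

This happens for all but at most $n$ of the $n\Delta/2$ edges. At the end all values are at most $r$. Thus $r^n\ge4^{n\Delta/2-n}$, that is, $r\ge2^{\Delta-2}$.

Such graphs exist for every $\Delta$. Take a prime $q\ge\Delta$, let $U$ and $V$ be copies of $\{0,\dots,\Delta-1\}\times\mathbb Z_q$, and join $(i,a)$ to $(j,b)$ when $a+b\equiv ij\pmod q$. This graph is $\Delta$-regular. A 4-cycle would give $(i-i')(j-j')\equiv0\pmod q$, which forces two of its nodes to coincide. □

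Thus the length obtained by treating one matching at a time is, in the worst case, within a factor 4 of the optimum.

### 5.3 Hadamard graphs

In the Hadamard graph $H_k$, both $U$ and $V$ are copies of $\mathbb F_2^k\setminus\{0\}$, and $x$ is adjacent to $y$ when $\langle x,y\rangle=1$. Put $N=2^k$. The graph has $n=2(N-1)$ nodes and $nN/4$ edges. The bound proved in [CMMR16] is $r(H_k)\ge N/4+1$ for $k\ge2$.

**Theorem 5.4** *For every $k\ge1$,*
$$2^{\sqrt{N/8}\,-1}\ \le\ r(H_k)\ <\ 2^{\sqrt{8N}}.$$

**Proof.** For the upper bound, suppose first that $k$ is even. Split vectors into halves, $x=(x',x'')$ and $y=(y',y'')$. For each $t\in\mathbb F_2^{k/2}$ we define a partition $P_t$. Given $a\in\mathbb F_2^{k/2}$ and $\beta\in\mathbb F_2$, the corresponding class, when nonempty, consists of

- the nodes $x\in U$ with $x'=a$ and $\langle x'',a+t\rangle=\beta$;
- the nodes $y\in V$ with $y''=a+t$ and $\langle a,y'\rangle=\beta+1$.

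Within a class we have $\langle x,y\rangle=1$. Each edge $xy$ lies in a class of $P_t$ for $t=x'+y''$. So $H_k$ is the union of these $\sqrt N$ equivalence graphs.

The nodes of $U$ in one class share $x'$, so they meet at most two classes of any other partition. The nodes of $V$ in the class share $y''$, so the same holds for them. The fan-in is therefore at most 4, and Lemma 3.2 gives $r(H_k)<4^{\sqrt N}$. For odd $k$, the graph $H_k$ is an induced subgraph of $H_{k+1}$, so $r(H_k)<4^{\sqrt{2N}}=2^{\sqrt{8N}}$.

For the lower bound, suppose that nonempty sets $A\subseteq U$ and $B\subseteq V$ are completely joined. Let $S$ be the span of the differences of elements of $A$, and $S'$ the corresponding span for $B$. Any element of $A$ is orthogonal to $S'$ but to no element of $B$, so the span of $B$ has dimension $\dim S'+1$. This span is orthogonal to $S$. Hence $\dim S+\dim S'\le k-1$, and $|A||B|\le N/2$.

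Take a labelling of length $r$. Fix $j\ge0$, and list the edges with weight in $[2^j,2^{j+1})$ in nondecreasing order of weight. For a listed edge $uv$, consider the listed edges up to and including $uv$. Let $A$ be the set of neighbours of $v$, and $B$ the set of neighbours of $u$, along these edges.

Any two listed weights have sum at least $2^{j+1}$. By Lemma 5.2, the sets $A$ and $B$ are completely joined, so one of them has size at most $\sqrt{N/2}$. In other words, $uv$ is among the first $\sqrt{N/2}$ listed edges at one of its ends. The list therefore has at most $n\sqrt{N/2}$ edges.

At most $1+\log r$ values of $j$ occur. Thus $nN/4\le(1+\log r)\,n\sqrt{N/2}$, which is the required bound. □

Hence $r(H_k)=2^{\Theta(\sqrt n)}$. The readability of the Hadamard graphs exceeds every polynomial, but it is not exponential in the number of nodes.

## 6 Conclusions and future research

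On a logarithmic scale, and up to polylogarithmic factors, the length of the strings needed to realize a graph is governed by covers with complete bipartite subgraphs. Bounds for the equivalence covering number, in either direction, now translate into bounds for readability.

Our description does not separate polynomial readability from quasi-polynomial readability. By Proposition 4.7, a parameter that determines $\log(r(G)+1)$ within a constant factor cannot be a covering number. The fan-in of Lemma 3.2 suggests that such a parameter should take the order of the covering graphs into account. It would also be of interest to find the best power of $\log n$ in Corollary 4.6, and to close the factor 4 in Theorem 5.3. For fragment assembly, the natural next question is whether Theorem 5.1 extends to overlaps with errors.
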